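\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\one}{\mathbf 1}
\newcommand{\tO}{\tilde O}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pf}{\noindent{\bf Proof:} }
\newcommand{\qed}{\hfill$\blacksquare$\par\medskip}

\begin{document}
\begin{center}
{\LARGE\bf Exact Exponents of Slow Convergence in the Quantum Arimoto Algorithm with a Full-Rank Optimal Output}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We determine how slowly the quantum Arimoto algorithm can converge on a fixed problem. The function to be maximized is $S(\Phi\rho)-S({\cal D}\Phi\rho)+\Tr\rho B$, where $\Phi$ and $\cal D$ are channels. This class covers the capacity of a classical channel and the quantum capacity of a degradable channel. We assume that some optimal output has full rank. In input dimension $d\geq2$, the error after $N$ steps is $O(N^{-1-1/(2^d-1)})$, and for every $d$ this order is attained within the class. For every $\epsilon>0$ there is a degradable channel whose error, from the maximally mixed state, eventually exceeds $N^{-1-\epsilon}$. If the Hessian is also nondegenerate, we classify the convergence speed. When strict complementarity fails, $N(\rho^N-\rho^\ast)$ tends to the nonzero solution of an explicit quadratic program. When it holds and $\rho^\ast$ is singular, the error from almost every initial state is asymptotic to a positive multiple of $N^{-2-2\kappa}$, where $\kappa$ is an explicit eigenvalue.
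\end{abstract}

Keywords: quantum capacity, degradable channel, Arimoto algorithm, convergence speed, Hessian matrix, singularity degree.

\section{Introduction}
The algorithm of Arimoto \cite{ari} and Blahut \cite{bla} computes the capacity of a discrete memoryless channel with error $O(1/N)$ after $N$ steps. Nakagawa, Takei and Watabe \cite{ntw} asked for its true speed on a given channel. They sorted the input symbols by the Kuhn-Tucker condition into used symbols (type I), unused symbols that satisfy it with equality (type II), and the rest (type III). For channel matrices of full row rank, they found exponential convergence when type II is absent. With three inputs and a type II symbol they derived a $1/N$ law for the input distribution, and they conjectured that type II characterizes this law for any alphabet.

In this paper, we ask the same question for the quantum Arimoto algorithm \cite{ris}, whose input is a density matrix. We treat the class of problems (\ref{eq:I}) below, and assume throughout that some optimal output has full rank. For classical channels this assumption is automatic.

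We first find the slowest possible convergence. For a classical channel the error is always $O(N^{-2+\epsilon})$ (Remark \ref{rem:classical}). For a quantum input of dimension $d$, the exact worst exponent in our class is
\[
1+\frac1{2^d-1}=\frac43,\ \frac87,\ \frac{16}{15},\ \cdots\qquad(d=2,3,4,\cdots),
\]
by Theorems \ref{th:upper} and \ref{th:lower}. Exponents arbitrarily close to $1$ occur for the quantum capacity of explicit degradable channels, with the usual initial state (Theorem \ref{th:chan1}). Hence the exponent in the $O(1/N)$ bound cannot be raised for degradable channels, even if the constant may depend on the channel.

We then assume that the Hessian is nondegenerate, which corresponds to the rank condition of \cite{ntw}. The three types become three subspaces. We prove that the states converge with the $1/N$ order exactly when the type II subspace is nonzero, and we identify the limit (Theorem \ref{th:II}). This is the quantum form of the conjecture of \cite{ntw}. Type III behaves differently from the classical case. Without type II, it gives a power law with an explicit exponent for almost every initial state (Theorem \ref{th:III}). Power laws also occur from the maximally mixed state on a nonempty relatively open set of degradable channels (Theorem \ref{th:chan2}).

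The basic idea is to follow $\log\rho^N$ instead of $\rho^N$. After a linear drift is removed, $\log\rho^N$ performs an inexact gradient descent on a convex function. This gives the worst exponent, and it gives bounds strong enough to justify an expansion in $1/N$.

\section{Related works}
For classical channels, the analysis of \cite{ntw} was continued in \cite{nthw},\,\cite{nth} through the recurrence formula truncated at the second order. The quantum algorithm and its $O(1/N)$ bound are due to Ramakrishnan, Iten, Scholz and Berta \cite{ris}. See \cite{hsf} for its interpretation as mirror descent. Exponential convergence is proved in \cite{ris} under a global expansion condition.

The closest work is that of Han and Li \cite{han}. They prove exponential convergence for an injective degradable channel with a strictly contractive degrading map, provided that the optimal input is positive definite. Their conditions on the channel imply ours, and Theorems \ref{th:II} and \ref{th:III} determine what happens when the optimal input is singular. For a different method, optimistic matrix multiplicative weights, Su, Vlatakis-Gkaragkounis and Xiong \cite{su} exhibit a game with a strictly complementary equilibrium and polynomial convergence.

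Several tools are borrowed. The bound on $t$ in Lemma \ref{lem:eb} is Sturm's error bound \cite{stu}, proved by facial reduction \cite{bor}, and Example \ref{ex:1} adapts his chain of squares to a measurement. That error bound was applied to alternating projections in \cite{dlw}. The form $\Sigma$ in Section \ref{sec:nondeg} is the curvature term of semidefinite programming \cite{sha}. Lemma \ref{lem:null} uses the integral formula of \cite{les}. The elimination of the type I coordinates follows the idea of \cite{ntw}.

\section{Quantum channel and capacity}
Let $d\geq2$. A state is a positive semidefinite $d\times d$ matrix of trace $1$. We write $S(\rho)=-\Tr\rho\log\rho$, $D(\sigma\|\rho)=\Tr\sigma(\log\sigma-\log\rho)$ and $\ip XY=\Tr XY$. The identity matrix is $\one$, and $\cal T$ is the space of traceless Hermitian matrices. The letters $K,c$ denote positive constants that do not depend on $N$ and may change from line to line. The symbol $\tO(N^{-p})$ means $O(N^{-p+\epsilon})$ for every $\epsilon>0$.

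Let $\Phi$ and $\cal D$ be channels, that is, completely positive trace preserving maps. Put $\Phi'={\cal D}\circ\Phi$, and let $B$ be Hermitian. By restricting the output spaces we may assume $\Phi\one>0$ and $\Phi'\one>0$. Define
\begin{align}
I(\rho)=S(\Phi\rho)-S(\Phi'\rho)+\Tr\rho B,\qquad C=\max_\rho I(\rho).\label{eq:I}
\end{align}
If $\Phi'$ is complementary to $\Phi$ and $B=0$, then $\Phi$ is degradable, $I$ is the coherent information, and $C$ is the quantum capacity \cite{dev}. If $\Phi$ is a classical channel, ${\cal D}=\Tr$, and $-B$ is the diagonal matrix of the row entropies, then $I$ is the mutual information.

Let $U$ be the open convex set of Hermitian $X$ with $\Tr X=1$ and $\Phi X>0$. On $U$ the function $I$ is analytic, and its derivative in a direction $V\in\cal T$ is $\ip{G(X)}V$, where
\[
G(X)=-\Phi^\dagger\log\Phi X+\Phi'^\dagger\log\Phi'X+B .
\]
By the data processing inequality, for states $\sigma$ and $\rho\in U$,
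\begin{align}
0\leq\Tr\sigma G(\rho)-I(\sigma)=D(\Phi\sigma\|\Phi\rho)-D(\Phi'\sigma\|\Phi'\rho)\leq D(\sigma\|\rho).\label{eq:dpi}
\end{align}
The first inequality holds for all $\sigma,\rho\in U$, so $I$ is concave on $U$. Throughout the paper we assume
\begin{align}
\text{there is an optimal state $\rho^\circ$ with $\Phi\rho^\circ>0$.}\tag{P}
\end{align}

\begin{remark}\rm
(P) holds whenever $\cal D$ contracts the relative entropy by a factor $\eta<1$, and in particular for ${\cal D}=\Tr$. Indeed, $I-(1-\eta)S\circ\Phi$ is then concave. So at a state with singular output, $I$ has slope $+\infty$ toward $\one/d$.
\end{remark}

The Kuhn-Tucker condition at $\rho^\circ$ reads
\begin{align}
Z\equiv C\one-G(\rho^\circ)\geq0,\qquad Z\rho^\circ=0.
\end{align}
With the convex function $\varphi(\sigma)=\Tr\sigma G(\rho^\circ)-I(\sigma)\geq0$, we have
\begin{align}
C-I(\sigma)=\Tr Z\sigma+\varphi(\sigma).\label{eq:gap}
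\end{align}

\begin{lemma}\label{lem:null}
If the second derivative of $I$ at $X\in U$ in a direction $V\in\cal T$ vanishes, then $I$ is affine on $U\cap(X+\mathbb RV)$.
\end{lemma}
\pf Let $\xi_t$ be the image of $\Phi(X+tV)$ under a Stinespring isometry of $\cal D$. Put $\xi'_t=\Phi'(X+tV)\otimes\one>0$ and $b_t=\xi_t-\xi'_t$. Up to an affine function of $t$, $-I(X+tV)$ equals $D(\xi_t\|\xi'_t)$. The identity
\[
x\log\frac xy-x+y=\int_0^\infty\frac{(x-y)^2}{y+sx}\frac{ds}{(1+s)^2}
\]
and the spectral decompositions show that, up to a constant, this is $\int_0^\infty q_s(t)(1+s)^{-2}ds$. Here $q_s(t)=(b_t,A_t^{-1}b_t)$ in the Hilbert-Schmidt inner product, and $A_tY=\xi'_tY+sY\xi_t$.

The operator $A_t$ is positive definite, and $A_t,b_t$ are affine in $t$. Write $b_t=A_tY+tY'$ with $Y=A_0^{-1}b_0$. Then $q_s(t)$ is an affine function plus $t^2(Y',A_t^{-1}Y')$. By Fatou's lemma for the second differences at $t=0$, the hypothesis gives $Y'=0$ for almost every $s$. For these $s$, the function $q_s$ is affine.\qed

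Let ${\cal K}\subset\cal T$ be the kernel of the Hessian of $\varphi$ at $\rho^\circ$, and let $\cal W$ be its orthogonal complement in $\cal T$. Denote the orthogonal projections onto $\cal W$ and $\cal K$ by $P$ and $P'$.

\begin{lemma}\label{lem:zero}
The zero set of $\varphi$ in $U$ is $U\cap(\rho^\circ+{\cal K})$, and at each of its points the Hessian has kernel $\cal K$. A state $\sigma$ is optimal if and only if $\Tr Z\sigma=0$ and $\sigma-\rho^\circ\in\cal K$.
\end{lemma}
\pf By convexity, $\varphi$ vanishes on the segment between two of its zeros. So their difference lies in the kernel of the Hessian at either end point that belongs to $U$. Conversely, the gradient vanishes at a zero in $U$, so by Lemma \ref{lem:null} $\varphi$ vanishes along every kernel direction. The last claim follows from (\ref{eq:gap}) and continuity.\qed

\section{Quantum Arimoto algorithm}
\subsection{The algorithm \cite{ris}}
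Put ${\cal G}(L)=e^L/\Tr e^L$. From an initial state $\rho^0>0$, the algorithm is
\begin{align}
\rho^{N+1}={\cal G}\big(\log\rho^N+G(\rho^N)\big),\qquad N=0,1,\cdots.\label{eq:alg}
\end{align}
We call $g_N=C-I(\rho^N)$ the error. The following inequality underlies the analysis in \cite{ris},\,\cite{hsf}. For every state $\sigma$,
\begin{align}
I(\sigma)-I(\rho^{N+1})\leq D(\sigma\|\rho^N)-D(\sigma\|\rho^{N+1}).\label{eq:three}
\end{align}
Indeed, the right side equals $\Tr\sigma G(\rho^N)-\Tr\rho^{N+1}G(\rho^N)+D(\rho^{N+1}\|\rho^N)$, and (\ref{eq:dpi}) applies. Taking $\sigma=\rho^N$ and using Pinsker's inequality, we get
\begin{align}
g_N-g_{N+1}\geq\tfrac12\|\rho^{N+1}-\rho^N\|_1^2.\label{eq:mono}
\end{align}
Taking $\sigma=\rho^\circ$ shows that $T_N\equiv\sum_{k\geq N}g_k$ is finite and that $g_N=O(1/N)$.

\subsection{Limit of the iteration}
By (\ref{eq:three}), $D(\Phi\rho^\circ\|\Phi\rho^N)\leq D(\rho^\circ\|\rho^0)$, so the iterates stay in a compact subset of $U$. Their limit points are optimal, hence $v^N\equiv P(\rho^N-\rho^\circ)\to0$. For large $N$, the points $\rho^N-v^N$ therefore lie in a compact part of the zero set in Lemma \ref{lem:zero}. The Hessian $H_N$ of $\varphi$ at $\rho^N-v^N$ has range $\cal W$ and is uniformly positive definite on $\cal W$. With $G^N=G(\rho^N)-G(\rho^\circ)$, Taylor expansion about that point gives
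\begin{align}
\|v^N\|^2=O(g_N),\qquad PG^N=-H_Nv^N+O(g_N),\qquad P'G^N=O(g_N).\label{eq:taylor}
\end{align}
So we may define
\[
\tau={\cal G}\Big(\log\rho^0+\sum_{k\geq0}P'G^k\Big),\qquad y^N=\sum_{k<N}PG^k-\sum_{k\geq N}P'G^k,
\]
and then $\rho^N={\cal G}(\log\tau+y^N-NZ)$.

Let $\rho^\ast$ be the unique minimizer of $D(\cdot\|\tau)$ among the optimal states. The entropy has infinite slope in any direction that enlarges the support. Hence the support of $\rho^\ast$ contains that of every optimal state. In particular $\rho^\ast\in U$, and $G(\rho^\ast)=G(\rho^\circ)$ by Lemma \ref{lem:zero}. Put
\[
\mu^N=\rho^N-\rho^\ast,\qquad D_N=D(\rho^\ast\|\rho^N),\qquad\Delta(\sigma)=D(\rho^\ast\|\tau)-D(\sigma\|\tau),
\]
and define
\begin{align}
\Psi_N(y)&=D\big(\rho^\ast\|{\cal G}(\log\tau+y-NZ)\big)\nonumber\\
&=\max_\sigma\big\{\Delta(\sigma)+\ip y{\sigma-\rho^\ast}-N\Tr Z\sigma\big\}.\label{eq:Psi}
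\end{align}
The second equality holds because the braces equal $\Psi_N(y)-D(\sigma\|{\cal G}(\log\tau+y-NZ))$. Thus $\Psi_N$ is convex in $y$ and nonincreasing in $N$. At $y^N$ it has value $D_N$ and gradient $\mu^N$. By (\ref{eq:three}), $D_N$ is nonincreasing and $T_{N+1}\leq D_N$.

\begin{lemma}\label{lem:limit}
$\rho^N\to\rho^\ast$. Moreover, if $H:{\cal T}\to\cal T$ is the Hessian of $\varphi$ at $\rho^\ast$, then
\begin{align}
Py^{N+1}=Py^N-H\mu^N+o(\sqrt{g_N}),\qquad P'y^N=O(T_N).\label{eq:gd}
\end{align}
\end{lemma}
\pf By (\ref{eq:taylor}), $P'y^N=O(T_N)$ and $P\mu^N=v^N=O(N^{-1/2})$. Since $\sum g_k<\infty$, we also have $Py^N=O(1+\sum_{k<N}\sqrt{g_k})=o(\sqrt N)$. Hence
\[
0\leq D_N\leq\Delta(\rho^N)+\ip{y^N}{\mu^N}=\Delta(\rho^N)+o(1).
\]
Every limit point is thus an optimal state with $\Delta\geq0$, so it equals $\rho^\ast$. Then $H_N\to H$, and (\ref{eq:gd}) follows from (\ref{eq:taylor}).\qed

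We write $H(V,V')=\ip V{HV'}$.

\subsection{Type of subspace}
Since $Z\rho^\ast=0$, the input space is the orthogonal sum of
\begin{align*}
{\cal H}_1&=\operatorname{ran}\rho^\ast&&\text{(type I)},\\
{\cal H}_2&=\ker\rho^\ast\cap\ker Z&&\text{(type II)},\\
{\cal H}_3&=\operatorname{ran}Z&&\text{(type III)}.
\end{align*}
For diagonal matrices these are the three types of indices in \cite{ntw}. The condition ${\cal H}_2=\{0\}$ is called strict complementarity.

\section{On the slowest convergence}
\subsection{Upper bound}
Define the residual $h(\sigma)=\Tr Z\sigma+H(\sigma-\rho^\ast,\sigma-\rho^\ast)$. The speed is governed by how large $\Delta$ can be when $h$ is small.

\begin{lemma}\label{lem:rate}
Let $0<\theta<1/2$ and $\alpha=\theta/(1-\theta)$. If $\Delta(\sigma)\leq Kh(\sigma)^\theta$ for all states $\sigma$, then
\[
D_N=O(N^{-\alpha}),\qquad y^N=O(N^{(1-\alpha)/2}),\qquad g_N=O(N^{-1-\alpha}).
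\]
\end{lemma}
\pf See Appendix \ref{app:rate}.\qed

\begin{lemma}\label{lem:eb}
Let $\Pi$ be the projection onto ${\cal H}_1$. There is an integer $0\leq s\leq d-\dim{\cal H}_1$ such that, for all states $\sigma$,
\[
t\equiv\Tr\sigma(\one-\Pi)\leq Kh(\sigma)^{2^{-s}},\qquad\Delta(\sigma)\leq Kh(\sigma)^{2^{-s-1}}.
\]
\end{lemma}
\pf Let $\cal L$ be the span of $\cal W$, $Z$ and $\one$, and let ${\cal L}_0=\{\Lambda\in{\cal L}\mid\Tr\Lambda\rho^\ast=0\}$. For fixed $\Lambda\in\cal L$ we have $|\Tr\Lambda(\sigma-\rho^\ast)|\leq K\sqrt h$. By Lemma \ref{lem:zero}, the optimal states are the states orthogonal to ${\cal L}_0$.

Start from $\Pi_0=\one$, and suppose that $\Pi_i\geq\Pi$ and $\Pi_i\neq\Pi$. No state with support projection $\Pi_i$ is optimal. By separation, there is $\Lambda\in{\cal L}_0$ such that $\Pi_i\Lambda\Pi_i$ is nonzero and positive semidefinite. Let $\Pi_{i+1}$ project onto its kernel inside $\operatorname{ran}\Pi_i$. Then $\Pi_{i+1}\geq\Pi$, because $\Tr\Lambda\rho^\ast=0$. The rank drops at each step, so $\Pi_s=\Pi$ for some $s\leq d-\dim{\cal H}_1$.

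Put $t_i=\Tr\sigma(\one-\Pi_i)$. Since $\|\sigma-\Pi_i\sigma\Pi_i\|_1\leq2\sqrt{t_i}$,
\[
t_{i+1}-t_i\leq K\Tr\sigma\Pi_i\Lambda\Pi_i\leq K(\sqrt h+\sqrt{t_i}).
\]
As $t_0=0$ and $h$ is bounded, induction gives $t_i\leq Kh^{2^{-i}}$.

The Lagrange condition for $\rho^\ast$ says that $\log\rho^\ast=\Pi(\log\tau+\Lambda)\Pi$ on ${\cal H}_1$ for some $\Lambda\in\cal L$. Put $\sigma_1=\Pi\sigma\Pi$. Pinching does not decrease the entropy, and $S$ is concave. Hence
\[
S(\sigma)\leq S(\sigma_1)+t\log\frac dt\leq S(\rho^\ast)-\Tr(\sigma_1-\rho^\ast)\log\rho^\ast+t\log\frac{ed}t .
\]
Since $\Delta(\sigma)=S(\sigma)-S(\rho^\ast)+\Tr(\sigma-\rho^\ast)\log\tau$, we obtain
\begin{align}
\Delta(\sigma)\leq t\log\frac{ed}t+\Tr(\sigma-\sigma_1)(\log\tau+\Lambda)-\Tr(\sigma-\rho^\ast)\Lambda.\label{eq:Delta}
\end{align}
The right side is at most $K(\sqrt t+\sqrt h)$.\qed

Since $s\leq d-1$, Lemma \ref{lem:rate} applies with $\theta=2^{-d}$. Consequently:

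\begin{theorem}\label{th:upper}
Assume {\rm(P)}. For every initial state $\rho^0>0$,
\[
C-I(\rho^N)=O\big(N^{-1-1/(2^d-1)}\big).
\]
\end{theorem}

\begin{remark}\label{rem:classical}\rm
The least possible $s$ is the singularity degree of \cite{stu}. If $s\geq1$, the same proof allows $s+1$ in place of $d$. For a classical channel and diagonal $\rho^0$, the matrices $\tau$, $\Pi_i$ and all $\Lambda\in\cal L$ are diagonal. Then $\sqrt{t_i}$ and $\sqrt t$ can be replaced by $t_i$ and $t$ above. So $t\leq K\sqrt h$, every $\theta<1/2$ is allowed by (\ref{eq:Delta}), and $g_N=\tO(N^{-2})$.
\end{remark}

\subsection{Lower bound}
\begin{example}\label{ex:1}\rm
Let $e_0,\cdots,e_{d-1}$ be the standard basis and $n=2d-1$. Let $w_1,\cdots,w_n$ be the row vectors
\[
e_0^\dagger,\qquad e_0^\dagger\pm e_1^\dagger,\qquad e_0^\dagger+ie_{k-1}^\dagger\pm e_k^\dagger\quad(2\leq k\leq d-1).
\]
Put $W=\sum_lw_l^\dagger w_l>0$ and $a_l=w_lW^{-1/2}$, so that $\sum_la_l^\dagger a_l=\one$. Take $\Phi\rho=\operatorname{diag}(a_l\rho a_l^\dagger)$, ${\cal D}=\Tr$ and $B=0$. Thus $I(\rho)$ is the Shannon entropy of the outcome of a measurement.
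\end{example}

\begin{theorem}\label{th:lower}
Example \ref{ex:1} satisfies {\rm(P)}, and the following hold.
\begin{itemize}
\item[\rm(a)] For almost every $\rho^0$, we have $g_N=\Theta(N^{-1-1/(2^d-1)})$.
\item[\rm(b)] For $d\geq3$ and $\rho^0=\one/d$, we have $g_N=N^{-1-1/(2^{d-1}-1)+o(1)}$.
\end{itemize}
\end{theorem}
\pf For a vector $\psi\neq0$, let $\rho_\psi$ be the pure state along $W^{1/2}\psi$. Its outcome probabilities are proportional to $|w_l\psi|^2$. They are uniform for $\psi=e_0$. So $C=\log n$, (P) holds, and $Z=0$.

Suppose that $X\geq0$ and $w_lXw_l^\dagger=1$ for all $l$. Then $X_{00}=1$. Averaging over the signs gives successively $X_{11}=0$, $X_{22}=0$, and so on. Hence $\rho^\ast=\rho_{e_0}$ is the only optimal state.

Here ${\cal K}={\cal T}\cap\ker\Phi$ is orthogonal to every $G^k$. Thus $\tau=\rho^0$ and $y^N\in\cal W$. By (\ref{eq:Psi}), for every state $\sigma$,
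\begin{align}
D_N\geq\Delta(\sigma)-K\|y^N\|\sqrt{h(\sigma)}.\label{eq:low1}
\end{align}
Also, $\Psi_N$ is convex and does not depend on $N$. So (\ref{eq:taylor}) gives, for large $N$,
\begin{align}
D_N-D_{N+1}\leq\ip{\mu^N}{y^N-y^{N+1}}\leq Kg_N.\label{eq:low2}
\end{align}

For small $t>0$, put $t_{d-1}=t$ and $t_{k-1}=1-\sqrt{1-t_k^2}$ for $k=d-1,\cdots,2$. Let
\[
\psi_\pm={}^t(1,it_1,\cdots,it_{d-2},\pm it_{d-1}),\qquad\sigma_\pm=\rho_{\psi_\pm}.
\]
Since $|1-t_{k-1}\pm it_k|=1$, all the numbers $|w_l\psi_\pm|^2$ equal $1$, except for two that equal $1+t_1^2$. As $t_1=O(t^{2^{d-2}})$, we get
\[
\sqrt{h(\sigma_\pm)}=O(t^{2^{d-1}}),\qquad\sigma_\pm=\rho^\ast\pm tV+O(t^2),
\]
with a fixed nonzero $V\in\cal T$.

(a) For almost every $\rho^0$ we have $\Tr V\log\rho^0\neq0$. The states $\sigma_\pm$ and $\rho^\ast$ are pure, so $\Delta(\sigma_\pm)\geq ct$ for one of the signs. Put $\alpha=1/(2^d-1)$. By (\ref{eq:low1}) and Lemma \ref{lem:rate},
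\[
D_N\geq ct-KN^{(1-\alpha)/2}t^{2^{d-1}}.
\]
For $t=\eta N^{-\alpha}$ the right side is $(c\eta-K\eta^{2^{d-1}})N^{-\alpha}$. Taking $\eta$ small, we find $D_N=\Theta(N^{-\alpha})$. Choose an integer $L$ with $D_{LN}\leq D_N/2$ for large $N$. By (\ref{eq:low2}) and (\ref{eq:mono}), $D_N/2\leq KLNg_N$. Together with Theorem \ref{th:upper}, this proves (a).

(b) Now $\Delta(\sigma)=S(\sigma)\leq t'\log(ed/t')$, where $t'=1-\Tr\sigma\rho^\ast$. By Lemma \ref{lem:eb}, Lemma \ref{lem:rate} applies to every $\theta<2^{1-d}$. Put $\alpha=1/(2^{d-1}-1)$. Then $D_N=\tO(N^{-\alpha})$, $y^N=\tO(N^{(1-\alpha)/2})$ and $g_N=\tO(N^{-1-\alpha})$.

The state $\sigma=(\sigma_++\sigma_-)/2$ has second eigenvalue at least $ct^2$, so $\Delta(\sigma)\geq ct^2$. Its residual equals that of $\sigma_\pm$. With $t^2=N^{-\alpha-\epsilon}$, (\ref{eq:low1}) gives
\[
D_N\geq cN^{-\alpha-\epsilon}-\tO(N^{-\alpha-2^{d-2}\epsilon}).
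\]
Since $d\geq3$, it follows that $D_N=N^{-\alpha+o(1)}$. Summing (\ref{eq:low2}) from $N$ to $N^{1+\epsilon}$ gives $D_N/2\leq KN^{1+\epsilon}g_N$ for large $N$. This proves (b).\qed

\section{Convergence speed in case of nondegenerate Hessian}\label{sec:nondeg}
In this section we assume ${\cal K}=\{0\}$, so $H$ is positive definite and the optimal state is unique. This holds, for example, if $\Phi$ is injective and $\cal D$ contracts the relative entropy by a factor $\eta<1$.

Now $\|\sigma-\rho^\ast\|^2\leq Kh(\sigma)$, and $\Delta$ is H\"older continuous of every order less than $1$. So Lemma \ref{lem:rate} applies to every $\theta<1/2$. Put $Y^N=\log\rho^N+NZ$. Then
\begin{align}
g_N=\tO(N^{-2}),\qquad\mu^N=\tO(N^{-1}),\qquad Y^N=\tO(1).\label{eq:apriori}
\end{align}
For the last bound, the traceless part of $Y^N$ is $y^N+O(1)$. Its scalar part is then controlled by $\Tr e^{Y^N-NZ}=1$ and $1\leq\Tr e^{-NZ}\leq d$.

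If $\rho^\ast>0$, then $D_N\leq Kg_N\leq K(D_{N-1}-D_N)$ for large $N$, and the convergence is exponential, as in \cite{han}. We turn to singular $\rho^\ast$.

\subsection{Expansion about the singular limit}
We write $X_{ij}$ for the blocks of a matrix with respect to ${\cal H}_1,{\cal H}_2,{\cal H}_3$. The index $0$ stands for ${\cal H}_1\oplus{\cal H}_2$. Inverses and logarithms of $\rho^\ast$ and $Z$ are taken on their ranges and extended by zero.

\begin{lemma}\label{lem:exp}
For large $N$, uniformly over complex matrices $Y$ with $\|Y\|\leq N^{1/10}$,
\[
e^{Y-NZ}=\begin{pmatrix}\one\\\Gamma\end{pmatrix}e^{Y_{00}+Y_{03}\Gamma}(\one+\Gamma'\Gamma)^{-1}\begin{pmatrix}\one&\Gamma'\end{pmatrix}+O(e^{-cN}),
\]
where, with $b=\|Y_{03}\|+\|Y_{30}\|$,
\[
\Gamma=Z^{-1}Y_{30}/N+O(b\|Y\|/N^2),\qquad\Gamma'=Y_{03}Z^{-1}/N+O(b\|Y\|/N^2).
\]
\end{lemma}
\pf The equations
\begin{align*}
NZ\Gamma&=Y_{30}+Y_{33}\Gamma-\Gamma Y_{00}-\Gamma Y_{03}\Gamma,\\
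N\Gamma'Z&=Y_{03}+\Gamma'Y_{33}-Y_{00}\Gamma'-\Gamma'Y_{30}\Gamma'
\end{align*}
have solutions of the stated form, by the contraction principle on balls of radius $2\|Z^{-1}\|b/N$. They say that the ranges of $\binom\one\Gamma$ and $\binom{-\Gamma'}\one$ are invariant under $Y-NZ$. The projection onto the first along the second is $\binom\one\Gamma(\one+\Gamma'\Gamma)^{-1}(\one\ \ \Gamma')$. On the first range $Y-NZ$ acts as $Y_{00}+Y_{03}\Gamma$. On the second it acts as $Y_{33}-Y_{30}\Gamma'-NZ$, whose exponential is $O(e^{-cN})$.\qed

Next we separate slow and fast coordinates. Let $\cal S$ be the space of Hermitian matrices supported on the blocks $22,13,31$, and let $X^{\rm s}$ be the projection of $X$ onto $\cal S$. Let ${\cal F}\subset\cal T$ consist of the matrices supported on the blocks $11,12,21$. For $\xi\in\cal S$, let $E\xi$ be the element of $\xi-(\Tr\xi)\rho^\ast+\cal F$ that is $H$-orthogonal to $\cal F$. Then
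\[
R=E^\dagger HE:{\cal S}\to{\cal S}
\]
is positive definite. It is a Schur complement of the Hessian. Define $M:{\cal S}\to\cal S$ and a quadratic form $\Sigma$ by
\begin{gather*}
(Mx)_{13}=\rho^\ast x_{13}Z^{-1},\qquad(Mx)_{31}=Z^{-1}x_{31}\rho^\ast,\qquad(Mx)_{22}=0,\\
\Sigma(V)=2\Tr ZV_{31}(\rho^\ast)^{-1}V_{13}.
\end{gather*}
Note that $\Sigma(Mx)=\ip x{Mx}$.

The slow coordinate is $x^N=E^\dagger(Y^N-\log\rho^\ast)$. By (\ref{eq:alg}), modulo multiples of $\one$,
\begin{align}
Y^{N+1}-Y^N=G(\rho^N)-G(\rho^\ast)=-H\mu^N+O(\|\mu^N\|^2).\label{eq:Y}
\end{align}
We can write $\mu^N=E(\mu^N)^{\rm s}+F^N+O(\|\mu^N_{23}\|+\|\mu^N_{33}\|)$ with $F^N\in\cal F$. Since $E^\dagger$ annihilates $\one$ and $H\cal F$, the fast part $F^N$ drops out:
\begin{align}
x^{N+1}=x^N-R(\mu^N)^{\rm s}+O\big(\|\mu^N_{23}\|+\|\mu^N_{33}\|+\|\mu^N\|^2\big).\label{eq:x}
\end{align}

\subsection{Convergence of $1/N$ order}
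\begin{theorem}\label{th:II}
Assume {\rm(P)} and ${\cal K}=\{0\}$. Let $V^\ast$ be the unique minimizer of
\[
\tfrac12H(V,V)-\Tr V_{22}\quad\text{over }V\in{\cal T}\text{ with }V_{22}\geq0,\ V_{23}=0,\ V_{33}=0.
\]
Then, for every $\rho^0>0$,
\[
\lim_{N\to\infty}N(\rho^N-\rho^\ast)=V^\ast,\qquad\lim_{N\to\infty}N^2g_N=\tfrac12H(V^\ast,V^\ast)+\tfrac12\Sigma(V^\ast).
\]
Moreover, $V^\ast\neq0$ if and only if ${\cal H}_2\neq\{0\}$.
\end{theorem}
\pf See Appendix \ref{app:II}.\qed

\subsection{Power law in case of strict complementarity}
Let ${\cal H}_2=\{0\}$ and ${\cal H}_3\neq\{0\}$. Then $M$ is positive definite on $\cal S$, and $RM$ is self-adjoint and positive definite for the inner product $\ip x{Mx'}$. Its least eigenvalue is
\[
\kappa_{\min}=\min\Big\{\frac{H(V,V)}{\Sigma(V)}\ \Big|\ V\in{\cal T},\ V_{33}=0,\ V_{13}\neq0\Big\}>0.
\]
The two groups of eigenvalues of $\log\rho^N$ separate at a linear rate. By Lemma \ref{lem:exp}, the support therefore rotates with an effective step size of order $1/N$. This is the source of the following power law.

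\begin{theorem}\label{th:III}
Assume {\rm(P)}, ${\cal K}=\{0\}$, ${\cal H}_2=\{0\}$ and ${\cal H}_3\neq\{0\}$.
\begin{itemize}
\item[\rm(a)] For each $\rho^0>0$, either $\rho^N\to\rho^\ast$ exponentially, or $RM$ has an eigenvalue $\kappa$ with an eigenvector $x\neq0$ such that
\begin{align}
N^{1+\kappa}(\rho^N-\rho^\ast)\to EMx,\qquad N^{2+2\kappa}g_N\to\frac{1+\kappa}2\ip x{Mx}>0.\label{eq:power}
\end{align}
\item[\rm(b)] For almost every $\rho^0$, {\rm(\ref{eq:power})} holds with $\kappa=\kappa_{\min}$.
\item[\rm(c)] Suppose that {\rm(\ref{eq:power})} holds for $(\Phi,\Phi',B,\rho^0)$. Then all sufficiently close data of the form {\rm(\ref{eq:I})}, with the same dimensions, satisfy the assumptions and obey a law {\rm(\ref{eq:power})}.
\end{itemize}
\end{theorem}
\pf See Appendix \ref{app:III}.\qed

\begin{remark}\rm
The limit $EMx$ has a nonzero $13$ block. So if all iterates commute with $Z$, the convergence is exponential, as in the type III case of \cite{ntw}. Replacing $B$ by $B-sZ$ with $s>-1$ keeps $\rho^\ast$ and $H$, and divides $\kappa_{\min}$ by $1+s$. Hence the exponent $2+2\kappa_{\min}$ takes every value in $(2,\infty)$.
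\end{remark}

\subsection{Summary of Section \ref{sec:nondeg}}
Under (P) and ${\cal K}=\{0\}$, the following classification is exhaustive.
\begin{center}
\begin{tabular}{llll}
types present & order of $\|\rho^N-\rho^\ast\|$ & order of $g_N$ & initial state\\\hline
I only & exponential & exponential & every\\
II present & $N^{-1}$ & $N^{-2}$ & every\\
I and III only & $N^{-1-\kappa_{\min}}$ & $N^{-2-2\kappa_{\min}}$ & almost every
\end{tabular}
\end{center}

\section{Evaluation for degradable channels}
In this section $B=0$, $\Phi'$ is complementary to $\Phi$, and the initial state is maximally mixed. This is the standard computation of a quantum capacity.

\subsection{Exponents arbitrarily close to $1$}
\begin{example}\label{ex:2}\rm
Index the rows $a_l$ of Example \ref{ex:1} by $\mathbb Z_n$. On $\mathbb C^d\otimes\mathbb C^n$, consider the channel with Kraus operators
\[
A_j=\sum_{l\in\mathbb Z_n}|j,l\rangle\,\big(a_l\otimes\langle j-l|\big),\qquad j\in\mathbb Z_n.
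\]
\end{example}

\begin{theorem}\label{th:chan1}
For $d\geq3$, the channel of Example \ref{ex:2} is degradable, has input dimension $d(2d-1)$, and has quantum capacity $\log(2d-1)$. From the maximally mixed state,
\[
g_N=N^{-1-1/(2^{d-1}-1)+o(1)}.
\]
\end{theorem}
\pf We have $\sum_jA_j^\dagger A_j=\one$. The $A_j$ have orthogonal ranges, so the environment receives only the classical label $j$. The receiver can read this label, hence the channel is degradable.

For the input $\rho\otimes\one/n$, the output is $(\one/n)\otimes\operatorname{diag}(a_l\rho a_l^\dagger)$, and $j$ is uniform. Let $I_1,G_1$ be the functions of Example \ref{ex:1}. Substitution gives
\[
I(\rho\otimes\one/n)=I_1(\rho),\qquad G(\rho\otimes\one/n)=G_1(\rho)\otimes\one.
\]
So the iterates are those of Example \ref{ex:1} tensored with $\one/n$. At $\rho_{e_0}\otimes\one/n$ we have $G=(\log n)\one$, so $C=\log n$ by (\ref{eq:dpi}). Now apply Theorem \ref{th:lower}(b).\qed

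\subsection{Power law on an open set of channels}
\begin{example}\label{ex:3}\rm
Fix $0<\lambda<1$, and let $\cal N$ be the qubit dephasing channel that maps the Bloch vector $\bm r=(r_x,r_y,r_z)$ to $(\lambda r_x,\lambda r_y,r_z)$. Let $\psi,\psi^\perp$ be an orthonormal basis in which $\psi$ has Bloch vector $\bm e=(1,0,1)/\sqrt2$. Put $\phi_\pm=\psi/2\pm\psi^\perp/\sqrt2$.

The input consists of two qubits. With probability $\eta$, apply ${\cal N}\otimes{\rm id}$. With probability $1-\eta$, apply the instrument with the five Kraus operators
\[
\langle\psi|\otimes\one/\sqrt2,\qquad\langle\phi_\pm|\otimes\langle j|\quad(j=0,1).
\]
The outputs of these six cases are placed in orthogonal subspaces. The channel is degradable, because $\cal N$ is degradable and the receiver knows which case occurred.
\end{example}

\begin{theorem}\label{th:chan2}
Fix a sufficiently small $\eta>0$. Consider any degradable channel whose Stinespring isometry has the same dimensions as that of Example \ref{ex:3} and is sufficiently close to it. From the maximally mixed state, $N^{2+2\kappa}g_N$ has a finite positive limit for some $\kappa>0$ that depends on the channel.
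\end{theorem}
\pf By Theorem \ref{th:III}(a) and (c), it suffices to check the assumptions for Example \ref{ex:3} and to exclude exponential convergence there.

Put $\nu=\sqrt{1-\lambda^2}$. The environment of $\cal N$ has Bloch vector $(\lambda,0,\nu r_z)$. Let $s_1,s_2$ be the lengths of the output and environment Bloch vectors, and let $\omega(s)=s^{-1}\operatorname{artanh}s$, an increasing function. The coherent information $f(\bm r)$ of $\cal N$ satisfies
\[
\nabla f=-\omega(s_1)(\lambda^2r_x,\lambda^2r_y,r_z)+\omega(s_2)(0,0,\nu^2r_z).
\]
Let $K_0$ bound the norm and the Lipschitz constant of $\nabla f$ on $\{|\bm r|\leq1,\ |r_z|\leq0.9\}$. Put $\bm e'=(-1,0,1)/\sqrt2$. At $\bm r=t\bm e$ we have $s_2^2-s_1^2=\lambda^2(1-t^2)$ and
\begin{align}
\bm e'\cdot\nabla f(t\bm e)=\tfrac12t\nu^2\big(\omega(s_2)-\omega(s_1)\big).\label{eq:sign}
\end{align}
This is positive for $0<t<1$, and zero for $t=0,1$. With $\bm\sigma$ the vector of Pauli matrices, we have, modulo multiples of $\one$,
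\begin{align}
G(\rho\otimes\one/2)=\Big(\eta\nabla f(\bm r)+\frac{(1-\eta)\log2}4\,\bm e\Big)\cdot\bm\sigma\otimes\one.\label{eq:G3}
\end{align}

{\it The optimal state.} At $\bm r=\bm e$ and for small $\eta$, the vector in (\ref{eq:G3}) is a positive multiple of $\bm e$. So $\rho^\ast=|\psi\rangle\langle\psi|\otimes\one/2$ is optimal, and $Z$ is positive definite on $\ker\rho^\ast$. All six blocks of $\Phi\rho^\ast$ are positive definite, so (P) holds.

{\it The Hessian.} The instrument contributes a concave term to $I$, so it is enough to consider ${\cal N}\otimes{\rm id}$. Write $V=V_0\otimes\one/2+V_1$, where the partial trace of $V_1$ over the second qubit vanishes. The two parts are orthogonal for the Hessian. A nonzero $V_1$ contributes a positive amount, since $\cal N$ is injective and the environment does not see $V_1$.

Let $\bm v\neq0$ be the Bloch direction of $V_0$. The output term is positive. By data processing under the $\sigma_z$ measurement, it is also at least $v_z^2/(1-r_z^2)$. The Hessian of $-S$ at Bloch radius $s>0$ has radial eigenvalue $1/(1-s^2)$ and smaller tangential eigenvalue $\omega(s)$. The direction $(0,0,\nu v_z)$ is not radial, and $1-s_2^2=\nu^2(1-r_z^2)$. So the environment term is less than $v_z^2/(1-r_z^2)$ if $v_z\neq0$, and is zero otherwise. Hence ${\cal K}=\{0\}$.

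{\it The iterates.} By (\ref{eq:G3}), they have the form ${\cal G}((\ell_N\bm e+b_N\bm e')\cdot\bm\sigma)\otimes\one/2$. Let $\bm r_N$ be the Bloch vector of the first factor. For small $\eta$, induction gives $N/8\leq\ell_N\leq N$ and $|b_N|\leq\eta K_0N$, and keeps $\bm r_N$ in the region $|r_z|\leq0.9$. By (\ref{eq:sign}), $b_1=0$ and $b_2>0$. Since $|\bm e'\cdot\bm r_N|\leq8|b_N|/N$, (\ref{eq:sign}) and the Lipschitz bound give
\[
b_{N+1}\geq(1-8\eta K_0/N)\,b_N>0,\qquad N\geq2.
\]
Thus $\bm e'\cdot\bm r_N\geq cb_N/N\geq cN^{-1-8\eta K_0}$, and the convergence is not exponential.\qed

\section{Conclusion}
For the problems (\ref{eq:I}) with a full-rank optimal output, we showed that the worst exponent of the quantum Arimoto algorithm in dimension $d$ is exactly $1+1/(2^d-1)$. With a nondegenerate Hessian, we obtained the limit of $N(\rho^N-\rho^\ast)$ and the power law that replaces the classical exponential convergence at the boundary. Exponents near $1$, and power laws that are stable under perturbation, both occur for the quantum capacity of degradable channels.

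All constants depend on the problem and on the initial state. We have not treated problems that violate (P). We have also not determined the worst exponent in a given dimension for the coherent information alone.

\appendix
\section{Proof of Lemma \ref{lem:rate}}\label{app:rate}
\pf On $\cal W$ we use the norm $\|z\|_\ast^2=\ip z{H^{-1}z}$. Let $m=2^j$ and $q=2^{(1-\alpha)/2}>1$. By (\ref{eq:Psi}) and the minimax theorem,
\[
\min_{z\in\cal W}\Big\{\Psi_m(z)+\frac{\|z\|_\ast^2}{4m}\Big\}=\max_\sigma\{\Delta(\sigma)-mh(\sigma)\}\leq\max_{h\geq0}\{Kh^\theta-mh\}\leq Km^{-\alpha}.
\]
Since $\Psi_m\geq0$, the minimizer $z$ satisfies $\Psi_m(z)\leq Km^{-\alpha}$ and $\|z\|_\ast\leq Kq^j$.

For $m\leq k\leq2m$, put $r_k=\|Py^k-z\|_\ast$. We use the convexity of $\Psi_k$, the inequality $\Psi_k\leq\Psi_m$, and Lemma \ref{lem:limit}:
\[
\ip{\mu^k}{Py^k-z}=\ip{\mu^k}{y^k-z}-\ip{\mu^k}{P'y^k}\geq D_k-\Psi_m(z)-o(T_k).
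\]
Recall that $T_k\leq g_k+D_k$. Fix $\eta>0$ with $1+\sqrt2\eta<q$. Expanding the square in (\ref{eq:gd}), we obtain for large $j$ and $m\leq k<2m$
\[
r_{k+1}^2\leq r_k^2-D_k+Km^{-\alpha}+Kg_k+\eta r_k\sqrt{g_k}.
\]

Put $\bar r=\max_kr_k$, $A=\sum_{k=m}^{2m-1}D_k$, $p_j=\|Py^m\|_\ast$ and $s_j=\sqrt{mT_m}$. By the Cauchy-Schwarz inequality, $\sum_{k=m}^{2m-1}\sqrt{g_k}\leq s_j$. Summing over $k$, we see that $\bar r^2$ and $A$ are both at most $r_m^2+Kq^{2j}+\eta\bar rs_j$. Therefore
\begin{align}
\max(\bar r,\sqrt A)\leq p_j+\eta s_j+Kq^j.\label{eq:block}
\end{align}
We have $p_{j+1}\leq\bar r+Kq^j$. Also $s_{j+1}\leq\sqrt{2A}$, because $T_{2m}\leq D_{2m-1}\leq A/m$. Hence
\[
p_{j+1}+\eta s_{j+1}\leq(1+\sqrt2\eta)(p_j+\eta s_j)+Kq^j,
\]
and the choice of $\eta$ gives $p_j+\eta s_j=O(q^j)$. Now (\ref{eq:block}) gives the bound on $y^N$, and also $D_{2m}\leq A/m=O(m^{-\alpha})$. Finally, $Ng_{2N}\leq T_{N+1}\leq D_N$.\qed

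\section{Proof of Theorem \ref{th:II}}\label{app:II}
\pf We use (\ref{eq:apriori}) throughout, and drop the index $N$ in the first step.

{\it Step 1: the state in terms of $x^N$.} Put $\hat Y=Y_{00}+Y_{03}Z^{-1}Y_{30}/N$. This matrix is Hermitian and bounded above, since $Y_{00}=(\log\rho)_{00}\leq0$. For Hermitian $L$ and arbitrary $X$, the Dyson series gives
\begin{align}
\|e^{L+X}-e^L\|\leq\|e^L\|(e^{\|X\|}-1).\label{eq:dyson}
\end{align}
So Lemma \ref{lem:exp} yields
\begin{align}
\rho_{00}&=e^{\hat Y}+\tO(N^{-2}),&\mu_{13}&=\rho^\ast Y_{13}Z^{-1}/N+\tO(N^{-2}),\nonumber\\
\mu_{23}&=\tO(N^{-2}),&\mu_{33}&=\mu_{31}(\rho^\ast)^{-1}\mu_{13}+\tO(N^{-3}).\label{eq:blocks}
\end{align}
In particular $e^{\hat Y}=\rho^\ast+\tO(N^{-1})$. The nonzero eigenvalues of $\rho^\ast$ are separated from $0$. Hence a unitary of the form $\one+\tO(N^{-1})$ conjugates $e^{\hat Y}$ to a block diagonal matrix $X_1\oplus X_2$, with $X_1=\rho^\ast+\tO(N^{-1})$ and $X_2=\tO(N^{-1})$. Since $\hat Y=\tO(1)$, it follows that
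\begin{align}
Y_{00}=\log\rho^\ast\oplus\log X_2+\tO(N^{-1}),\qquad\mu_{22}=X_2+\tO(N^{-2}).\label{eq:fast}
\end{align}
Thus $x^N=(Y^N)^{\rm s}+\tO(N^{-1})$, and (\ref{eq:dyson}) gives $\mu^N_{22}=\exp x^N_{22}+\tO(N^{-2})$.

{\it Step 2: the slow blocks.} Let $\one_2$ be the projection onto ${\cal H}_2$. On $\cal S$, define the convex functions
\[
\Xi(x)=\Tr\exp x_{22}+\tfrac12\ip x{Mx},\qquad q(\xi)=\tfrac12\ip\xi{R\xi}-\Tr\xi_{22}.
\]
Let $\xi^\ast$ minimize $q$ subject to $\xi_{22}\geq0$. By the definition of $E$, we have $V^\ast=E\xi^\ast$. If ${\cal H}_2=\{0\}$, then $\xi^\ast=0$. Otherwise $q(t\one_2)<0$ for small $t>0$, so $\xi^\ast\neq0$.

Put $z^N=x^N+(\log N)\one_2$ and $\xi^N=\nabla\Xi(z^N)$. By Step 1 and (\ref{eq:x}),
\[
\xi^N=N(\mu^N)^{\rm s}+\tO(N^{-1})=\tO(1),\qquad z^{N+1}=z^N-\frac1N\nabla q(\xi^N)+\tO(N^{-2}).
\]
On the segment from $z^N$ to $z^{N+1}$, the Hessian of $\Xi$ is positive semidefinite and has norm $\tO(1)$. With $\tilde\Xi(z)=\Xi(z)-\ip{\xi^\ast}z$, Taylor expansion and the convexity of $q$ therefore give
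\begin{align*}
q(\xi^{N+1})&\leq q(\xi^N)+\tO(N^{-2}),\\
\tilde\Xi(z^{N+1})&\leq\tilde\Xi(z^N)-\frac{q(\xi^N)-q(\xi^\ast)}N+\tO(N^{-2}).
\end{align*}
Since $\xi^N_{22}\geq0$, we have $q(\xi^N)\geq q(\xi^\ast)$. The first inequality then shows that $q(\xi^N)$ converges. The function $\tilde\Xi$ is bounded below: on the $22$ block this is Klein's inequality, and on the other blocks $M$ is positive definite. Since $\sum1/N=\infty$, the second inequality forces the limit to be $q(\xi^\ast)$. By strong convexity, $N(\mu^N)^{\rm s}\to\xi^\ast$.

{\it Step 3: the fast blocks.} We have $\mu^N=E(\mu^N)^{\rm s}+F^N+\tO(N^{-2})$. By (\ref{eq:gap}), (\ref{eq:blocks}) and Step 2,
\begin{align}
N^2g_N=\tfrac12H(V^\ast,V^\ast)+\tfrac12\Sigma(V^\ast)+\tfrac12H(NF^N,NF^N)+o(1).\label{eq:N2g}
\end{align}
It remains to prove $NF^N\to0$.

Take $\lceil N^{1/2}\rceil$ consecutive time intervals of length $\ell=\lceil N^{1/4}\rceil$, the last of which ends at $N$. By (\ref{eq:mono}), on one of them $\sum_k\|\mu^{k+1}-\mu^k\|^2=\tO(N^{-5/2})$. On that interval $\mu^k$ varies by $\tO(\ell^{1/2}N^{-5/4})=\tO(N^{-9/8})$.

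Fix $F\in\cal F$. By (\ref{eq:fast}), $\ip F{Y^k-\log\rho^\ast}=\tO(N^{-1})$. So by (\ref{eq:Y}), the average of $H(F,\mu^k)$ over the interval is $\tO(N^{-5/4})$. Hence $H(F,\mu^k)=\tO(N^{-9/8})$ at each $k$ in it, and thus $F^k=\tO(N^{-9/8})$.

We have found $k\leq N$ with $k/N\to1$ and $kF^k\to0$. Since $g_N\leq g_k$, comparing (\ref{eq:N2g}) at $k$ and at $N$ gives $NF^N\to0$.\qed

\section{Proof of Theorem \ref{th:III}}\label{app:III}
\pf Only the blocks $1$ and $3$ are present. We add a multiple of $\one$ to $Y^N$ so that $a^N\equiv Y^N_{11}-\log\rho^\ast$ is traceless. This does not change $x^N$ or $\rho^N={\cal G}(Y^N-NZ)$, and we have $x^N=(Y^N)^{\rm s}+O(\|a^N\|)$. The first equality in (\ref{eq:Y}) defines a map $Y^N\mapsto Y^{N+1}$. We study it for complex matrices in the region
\[
\Omega_N:\quad\|Y\|\leq N^{1/10},\quad\|a\|\leq N^{-1/2},
\]
with all linear maps extended complex linearly. The function $G$ is holomorphic near $\rho^\ast$ by (P).

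{\it Step 1: recurrence formulas.} Let $Q:{\cal F}\to\cal F$ be the derivative at $0$ of $a\mapsto{\cal G}(\log\rho^\ast+a)$, taken on ${\cal H}_1$. In $\Omega_N$, Lemma \ref{lem:exp} gives
\begin{align}
\mu_{11}&=Qa+O(\|a\|^2+b^2/N+e^{-cN}),\nonumber\\
\mu^{\rm s}&=MY^{\rm s}/N+O(bN^{-3/2}+e^{-cN}),\label{eq:mu}\\
\mu_{33}&=Z^{-1}Y_{31}\rho^\ast Y_{13}Z^{-1}/N^2+O(b^2N^{-5/2}+e^{-cN}),\nonumber
\end{align}
where $b\leq K(\|x\|+\|a\|)$. Let $P_{\cal F}$ be the orthogonal projection onto $\cal F$, and put $J={\rm id}-P_{\cal F}HQ$. By (\ref{eq:Y}),
\begin{align}
a^{N+1}=Ja^N-P_{\cal F}H(\mu^N)^{\rm s}+O(\|a^N\|^2+b^2/N+e^{-cN}).\label{eq:a}
\end{align}
The operator $Q^{-1}$ is the Hessian of $D(\cdot\|\rho^\ast)$ on $\cal F$. So (\ref{eq:dpi}) gives $0<P_{\cal F}H\leq Q^{-1}$ on $\cal F$. Hence $J$ is self-adjoint for $\ip a{Qa'}$, with eigenvalues in $[0,1)$.

We measure $a$ and $x$ in the Hermitian norms given by $Q$ and $M$. Fix $\theta<\theta_1<\theta_2<1$ with $\theta>\max(\|J\|,e^{-c})$, and put $u_N=\|a^N\|+\theta^N$. From (\ref{eq:x}), (\ref{eq:mu}) and (\ref{eq:a}), for large $N$ and $Y^N\in\Omega_N$,
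\begin{align}
x^{N+1}&=({\rm id}-RM/N)\,x^N+O\big(N^{-1/2}u_N+N^{-3/2}\|x^N\|\big),\label{eq:A}\\
u_{N+1}&\leq\theta_1u_N+K(1+\|x^N\|)\|x^N\|/N\leq\theta_1u_N+KN^{-9/10}\|x^N\|.\label{eq:B}
\end{align}

{\it Step 2: orbits stay in $\Omega_N$.} Put $m_N=\|x^N\|+N^{-1/4}u_N$. By (\ref{eq:A}) and (\ref{eq:B}), for large $N$,
\[
m_{N+1}\leq(1-\kappa_{\min}/N+N^{-9/8})\,m_N.
\]
Start at a large time $N_0$ in the open set
\[
{\cal U}_{N_0}:\quad\|Y\|<N_0^{1/40},\quad\|a\|<N_0^{-3/4}.
\]
As long as the orbit has been in $\Omega_k$ for $N_0\leq k<N$, we have, with $K$ independent of $N_0$,
\begin{align}
m_N\leq K(N_0/N)^{\kappa_{\min}}m_{N_0}\leq KN_0^{1/40}.\label{eq:m}
\end{align}
Then (\ref{eq:B}) gives $u_N\leq2\theta_1^{N-N_0}N_0^{-3/4}+KN_0^{1/20}/N\leq KN^{-3/4}$. The increments of $Y^k$ are $O(u_k+N_0^{1/20}/k)$, so $\|Y^N\|\leq KN_0^{1/20}\log N$. By induction, $Y^N\in\Omega_N$ for all $N\geq N_0$. By (\ref{eq:apriori}) and (\ref{eq:fast}), every orbit of the algorithm lies in ${\cal U}_{N_0}$ at all large times $N_0$.

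{\it Step 3: proof of {\rm(a)}.} If $u_N>\|x^N\|$ for all large $N$, then (\ref{eq:B}) shows that $u_N$ decays exponentially. So do $x^N$ and $\mu^N$.

Otherwise there is a large $N_0$ with
\begin{align}
Y^{N_0}\in{\cal U}_{N_0},\qquad u_{N_0}\leq\|x^{N_0}\|.\label{eq:cone}
\end{align}
While $u_N\leq\|x^N\|$, (\ref{eq:A}) gives $\|x^{N+1}\|\geq(1-KN^{-1/2})\|x^N\|$. So the ratio $w_N=u_N/\|x^N\|$ satisfies $w_{N+1}\leq\theta_2w_N+KN^{-9/10}$, and it stays at most $1$. Thus the remainder in (\ref{eq:A}) is at most $\epsilon_N\|x^N\|$, where
\begin{align}
\epsilon_N=K\big(N^{-1/2}\theta_2^{N-N_0}+N^{-7/5}\big),\qquad\sum_{N\geq N_0}\epsilon_N\leq KN_0^{-2/5}.\label{eq:eps}
\end{align}
In particular, $\|x^N\|$ is bounded below by a power of $N$. Hence
\[
\kappa\equiv\sup\{\gamma\mid x^N=O(N^{-\gamma})\}
\]
is finite, and $\kappa\geq\kappa_{\min}$ by (\ref{eq:m}).

Choose $\gamma\in(\kappa,\kappa+2/5)$ such that $RM$ has no eigenvalue in $(\kappa,\gamma]$. The component of $x^N$ in the eigenspace of an eigenvalue $\beta$ obeys
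\[
x^{N+1}_\beta=(1-\beta/N)\,x^N_\beta+O(N^{-1-\gamma}).
\]
Divide by $\pi_N(\beta)=\prod_{k=N_0}^{N-1}(1-\beta/k)$, which is asymptotic to a positive multiple of $N^{-\beta}$, and sum. We get $x^N_\beta=O(N^{-\gamma})$ for $\beta>\gamma$, and $x^N_\beta=c_\beta\pi_N(\beta)+O(N^{-\gamma})$ with a constant vector $c_\beta$ for $\beta\leq\kappa$. By the definition of $\kappa$, we must have $c_\beta=0$ for $\beta<\kappa$, and $\kappa$ must be an eigenvalue with $c_\kappa\neq0$. So $N^\kappa x^N$ tends to an eigenvector $x\neq0$.

Now (\ref{eq:B}) gives $u_N=O(N^{-1-\kappa})$, and (\ref{eq:mu}) gives $N^{1+\kappa}(\mu^N)^{\rm s}\to Mx$. By (\ref{eq:a}), $N^{1+\kappa}a^N$ tends to the solution $a$ of $P_{\cal F}H(Qa+Mx)=0$. Hence $N^{1+\kappa}\mu^N\to Qa+Mx=EMx$. Finally,
\[
N^{2+2\kappa}\Tr Z\rho^N\to\tfrac12\ip x{Mx},\qquad N^{2+2\kappa}\varphi(\rho^N)\to\tfrac12\ip{Mx}{RMx}=\tfrac\kappa2\ip x{Mx}.
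\]
With (\ref{eq:gap}), this proves (a).

{\it Step 4: proof of {\rm(b)}.} Fix a large $N_0$. Uniformly on ${\cal U}_{N_0}$, (\ref{eq:m}) and (\ref{eq:B}) give $x^N=O(N^{-\kappa_{\min}})$ and $u_N=O(N^{-1-\kappa_{\min}})$. So the remainder in (\ref{eq:A}) is $O(N^{-3/2-\kappa_{\min}})$. Hence
\[
\chi=\lim_{N\to\infty}N^{\kappa_{\min}}x^N_{\kappa_{\min}}
\]
exists uniformly and is holomorphic in $Y^{N_0}\in{\cal U}_{N_0}$. The matrix $Y^{N_0}$ is real analytic in $\rho^0$. So $\chi$ is real analytic on the connected set of positive definite states, and it suffices to find one state with $\chi\neq0$.

Let $Y^{N_0}=\log\rho^\ast+x$, where $x\in\cal S$ is a unit eigenvector for $\kappa_{\min}$. Then $x^{N_0}=x$ and (\ref{eq:cone}) holds. By (\ref{eq:m}) and (\ref{eq:eps}),
\[
x^N_{\kappa_{\min}}/\pi_N(\kappa_{\min})=x+O(N_0^{-2/5})\qquad\text{for all }N\geq N_0.
\]
The limit is nonzero if $N_0$ is large. The algorithm started at $\rho^0={\cal G}(Y^{N_0}-N_0Z)$ produces the same sequence $x^N$ up to a shift of time, because $E^\dagger Z=0$. So $\chi(\rho^0)\neq0$, which proves (b).

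{\it Step 5: proof of {\rm(c)}.} The function $I$ is jointly continuous in the data and the state, and $\rho^\ast$ is unique. So the optimal states of nearby problems are near $\rho^\ast$. Hence (P) and ${\cal K}=\{0\}$ persist, and $\rho^\ast$, $Z$, $H$ vary continuously. The ranks of $\rho^\ast$ and $Z$ cannot drop. They already sum to $d$, and $Z\rho^\ast=0$, so they stay constant.

It follows that $E,R,M,Q$ vary continuously, and that the constants and the threshold for $N_0$ in Steps 1--3 can be chosen locally uniformly. Under (\ref{eq:power}) we have $w_N\to0$, so (\ref{eq:cone}) holds with strict inequality at some $N_0$ above that threshold. This is an open condition on finitely many iterates. By Step 3, it implies a law (\ref{eq:power}) for all nearby data.\qed

\end{document}
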